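# Three-Round Distributed Principal Component Analysis: The Exact Number of Rounds for Statistical Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds distributed principal component analysis (PCA) needs in order to be as efficient as PCA on the pooled data, when the dimension is comparable to the local sample size. For heterogeneous noise eigenvalues, Li, Zhang and Zhou (2025) obtain efficiency with a number of rounds that grows slightly faster than the logarithm of the number of machines. We show that three rounds suffice for every noise spectrum, down to the local phase transition threshold. The method is a tuning-free Newton step whose inversion bias is removed by random matrix theory. We also show that three rounds are necessary. No two-round protocol with messages of subquadratic length is efficient throughout any fixed neighbourhood of a rank-one Gaussian spiked model.

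## 1 Introduction

Principal component analysis summarizes a dataset by the leading eigenvectors of its covariance matrix. When the observations are stored on many machines, forming that matrix is expensive. One would like to match the accuracy of the pooled analysis while exchanging only a few vectors, a few times.

Fan et al. (2019) average the local spectral projectors in a single round. W. Li et al. (2025) use resolvents and contour integration to prove that this estimator is consistent in high dimensions without symmetry assumptions, and they propose a debiased variant. Garber et al. (2017) and Chen et al. (2022) approximate the pooled eigenvectors by iterations that are preconditioned with one machine's data. When that machine's sample size is comparable to the dimension, their guarantees reduce the error by a constant factor per round.

The closest work is Li, Zhang and Zhou (2025), abbreviated LZZ below. They ask when the ratio of the distributed risk to the pooled risk tends to one. In the Gaussian spiked model with equal noise eigenvalues, they show that projector averaging fails this test and that one further round of shifted subspace iteration passes it. Their general result (Theorem 8, on bias alleviation) treats $K$ machines with $n$ observations each, dimension $p$ and $r$ components. It uses at least three rounds for nearly equal noise eigenvalues, and $\log^{1+\epsilon}(Kn/pr)$ rounds for heterogeneous ones. This leaves open whether the number of rounds has to grow with $K$.

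### 1.1 Problem Formulation

Machine $k\in[K]$ holds a $p\times n$ matrix $X_k$. All $N=Kn$ columns are i.i.d. and centered, with covariance $\Sigma=\sum_j\lambda_ju_ju_j^\top$, where $\lambda_1\ge\dots\ge\lambda_p$. The central machine holds no data.

Write $\Pi(M)$ for the projector onto the leading $r$ eigenvectors of $M$. The target is $P=\Pi(\Sigma)$. With $S_k=X_kX_k^\top/n$ and $\bar S=K^{-1}\sum_kS_k$, the benchmark is the pooled estimator $\hat P^{\mathcal P}=\Pi(\bar S)$. As in LZZ, the heterogeneity of the noise is measured by
$$\delta=\max_{j>r}|\lambda_j-\sigma^2|,\qquad \sigma^2=\frac1{p-r}\sum_{j>r}\lambda_j .$$

### 1.2 Main Contributions and Notations

Our first result replaces $\log^{1+\epsilon}(Kn/pr)$ rounds by three, with $O(pr)$ numbers per machine in total. It also weakens three conditions of LZZ. Their condition that $\lambda_r$ exceed $\sigma^2+\delta$ is dropped. A sufficiently large ratio $n/p$ is replaced by the local phase transition condition itself. The range $K\lesssim p^3/n$ is widened to $K=o(n^3\operatorname{tr}\Sigma)$.

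Our second result is that two rounds do not suffice, even for Gaussian data and arbitrary messages of $o(p^2)$ bits. Earlier lower bounds for related problems concern matrix-vector queries (Simchowitz et al., 2018) or total communication (Dudeja and Hsu, 2022). Ours separates two rounds from three at the level of the efficiency constant. We know of no earlier version of either result.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the constants in the assumptions and on the innovation law. We write $X=O_*(a)$ if $(\mathbb E\|X\|^s)^{1/s}\lesssim a$ for every fixed $s\geq 1$. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every fixed $D$. Scalars added to matrices stand for multiples of the identity. Finally,
$$\Sigma_\perp=(I-P)\Sigma,\qquad \varepsilon=\sqrt{\operatorname{tr}\Sigma/(Kn)},\qquad \rho=\varepsilon+1/n .$$

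## 2 Methodology

Given an approximate eigenpair $(\mu,w)$ of $\bar S$ with residual $g=\bar Sw-\mu w$, a Newton step replaces $w$ by roughly $w+(\mu-\Sigma_\perp)^{-1}g$. This is the correction behind the Jacobi–Davidson method (Sleijpen and van der Vorst, 1996). No machine knows the inverse. When $p\asymp n$, the local plug-in inverses have a bias of constant order, which averaging does not remove.

### 2.1 Debiased Newton Step

For a positive semidefinite matrix $B$, the function
$$h_B(z)=\frac1z\Big(1+\frac1n\operatorname{tr}B(z-B)^{-1}\Big),\qquad z>\|B\|,$$
decreases from $\infty$ to $0$, and $h_B'(z)\le-z^{-2}$. For $\mu>0$, let $z(\mu,B)$ be the unique solution of $h_B(z)=1/\mu$, and define
$$Q(\mu,B)=\frac z\mu\,(z-B)^{-1}\quad\text{at }z=z(\mu,B).$$

**Algorithm 1 (three-round distributed PCA).**

1. Machine $k$ sends the leading $r$ eigenvectors of $S_k$. The center computes $\hat P^{(1)}=\Pi\big(K^{-1}\sum_k\Pi(S_k)\big)$ and an orthonormal basis $\hat U^{(1)}$ of its range.
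2. The center broadcasts $\hat U^{(1)}$, and machine $k$ returns $S_k\hat U^{(1)}$. The center finds the orthonormal eigenpairs $(\mu_i,w_i)$ of $\hat P^{(1)}\bar S\hat P^{(1)}$ on the range of $\hat P^{(1)}$, with $\mu_1\ge\dots\ge\mu_r$. It forms $g_i=\bar Sw_i-\mu_iw_i$.
3. The center broadcasts $(\mu_i,g_i)_{i\le r}$. Machine $k$ forms $\hat B_k=(I-\hat P^{(1)})S_k(I-\hat P^{(1)})$ and returns $Q(\mu_i,\hat B_k)g_i$ for $i\le r$, or zero if $\mu_i=0$.

The output $\hat P^\star$ is the projector onto the span of
$$w_i^\star=w_i+\frac1K\sum_kQ(\mu_i,\hat B_k)g_i,\qquad i\le r .$$

Averaging local Newton directions is the idea of Wang et al. (2018). Correcting their bias by a scalar adjustment was developed for regularized convex problems by Dereziński et al. (2020), Zhang and Pilanci (2023) and Romanov et al. (2024). We use such an adjustment to the right of the spectrum, where its validity depends on the phase transition.

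The reason for using three rounds is as follows. Each local inverse has noise of constant order. In the third round, however, it acts on a pooled residual of size $K^{-1/2}$. Averaging then reduces the resulting error to $K^{-1}$, which is negligible next to the statistical error.

## 3 Theory

We use the efficiency criterion of LZZ.

**Definition 1 (Asymptotic efficiency).** Let
$$\mathcal V(\hat P)=\frac{\mathbb E\|\hat P-P\|_F^2}{\mathbb E\|\hat P^{\mathcal P}-P\|_F^2}.$$
The estimator $\hat P$ is efficient if $\lim_{K\to\infty}\limsup_{n,p\to\infty}|\mathcal V(\hat P)-1|=0$.

The table compares the numbers of rounds above the local threshold, for possibly skewed data.

| Noise eigenvalues | LZZ, Theorem 8 | This paper |
|---|---|---|
| Nearly equal, $\delta\to0$ | 3 or more | 2 (Corollary 1) |
| Heterogeneous, $\delta\asymp1$ | $\log^{1+\epsilon}(Kn/pr)$ | 3 (Theorem 1), and 2 is impossible (Theorem 2) |

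### 3.1 General Noise Spectra

**Assumption 1.** Each observation is $x=A\xi$, where $A$ is $p\times p$ and $AA^\top=\Sigma$. The entries of $\xi$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. The rank $r$ is fixed. For constants $C_0,d>0$ and $\kappa\in(0,1)$, we have $p\le C_0n$, $\lambda_1\le C_0$, $\lambda_r-\lambda_{r+1}\ge d$, and
$$\frac1n\sum_{j>r}\frac{\lambda_j^2}{(\lambda_r-\lambda_j)^2}\le1-\kappa. \tag{1}$$

Condition (1) says that $\lambda_r$ is a distant spike for one machine, in the sense of Bai and Yao (2012). For unit noise eigenvalues, $\lambda_r=1+\ell$ and $p/n\to c$, it reads $\ell>\sqrt c$. It holds whenever $n\ge C_1p$ with $C_1$ large, which is the general setting of LZZ. The signal eigenvalues may coincide.

**Theorem 1 (Three rounds suffice).** Under Assumption 1, for all large $n$ and all $K\le n^4$,
$$\big(\mathbb E\|\hat P^\star-\hat P^{\mathcal P}\|_F^2\big)^{1/2}\lesssim\frac{\operatorname{tr}\Sigma}{Kn}+\frac1{n^2}. \tag{2}$$
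If also $K$ and $\operatorname{tr}\Sigma$ exceed a suitable constant, then
$$|\mathcal V(\hat P^\star)^{1/2}-1|\lesssim\varepsilon+\frac1{n^2\varepsilon}. \tag{3}$$
In particular, if $\operatorname{tr}\Sigma\to\infty$, then $\hat P^\star$ is efficient, and $\mathcal V(\hat P^\star)\to1$ whenever $n,K\to\infty$ jointly with $K=o(n^3\operatorname{tr}\Sigma)$. These conclusions remain true when each machine's messages are rounded to $O(pr\log n)$ bits.

The condition $\operatorname{tr}\Sigma\to\infty$ serves only to bound the pooled risk from below. It holds if $p\to\infty$ and $\sigma^2\gtrsim1$.

The same analysis shortens the algorithm of LZZ when the noise is nearly homogeneous. Their two-round estimator $\hat P^{(2)}$ projects onto the range of $(\bar S-\hat\sigma^2)\hat U^{(1)}$, where $\hat\sigma^2=\operatorname{tr}\bar S(I-\hat P^{(1)})/(p-r)$.

**Corollary 1 (Nearly homogeneous noise).** Under the conditions of (3), if $K\le n\operatorname{tr}\Sigma$, then $|\mathcal V(\hat P^{(2)})^{1/2}-1|\lesssim\delta+\varepsilon$.

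### 3.2 Necessity of the Third Round

**Definition 2 (Two-round protocol).** In each of two rounds, all machines simultaneously send $b$ bits each. A message may be any measurable function of the sender's data, all messages of earlier rounds, and a shared random seed independent of the data. The output is a rank-$r$ projector determined by the messages and the seed.

Thus computation and broadcasts from the center are unrestricted. Rounds are counted as in Algorithm 1.

**Theorem 2 (Two rounds do not suffice).** Fix $c>0$, $\ell>0$ and $0<\delta_0<\min(1,\ell)/4$. Let $r=1$ and $p/n\to c$, and let the data be Gaussian. Put
$$\Sigma_0=I+\ell e_1e_1^\top,\qquad\mathcal S=\{\Sigma=\Sigma^\top:\|\Sigma-\Sigma_0\|\le\delta_0\}.$$
There are $\eta_0>0$ and $K_0$, depending only on $(c,\ell,\delta_0)$, with the following property. For every $K\ge K_0$ and every sequence of two-round protocols with $b=o(p^2)$,
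$$\liminf_{n,p\to\infty}\ \sup_{\Sigma\in\mathcal S}\mathcal V(\hat P)\ge1+\eta_0 .$$

If $\ell>\sqrt c$ and $\delta_0$ is small, Assumption 1 holds uniformly on $\mathcal S$. The least number of rounds that gives uniform efficiency on $\mathcal S$ with subquadratic messages is then exactly three. The restriction on $b$ is sharp up to a logarithm, since $O(p^2\log p)$ bits transmit $S_k$ itself to high accuracy.

## 4 Discussion

Above the local threshold, unknown heterogeneous noise costs one round more than the two that suffice for homogeneous noise. Our upper bound does not cover signals below that threshold, where the first round is no longer a useful initializer. It also uses the independence of the innovations. The constant $\eta_0$ is not optimized, and the best risk attainable in two rounds remains to be determined.

## Appendix A. Proof of Theoretical Results

### A.1 Proof of Theorem 1

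We show that both the residual and the error of the averaged inverse are, up to small terms, averages of independent centered variables. Their product is then of order $\varepsilon^2$. Put $B_k=(I-P)S_k(I-P)$ and $R_i=(\lambda_i-\Sigma_\perp)^{-1}$ for $i\le r$.

**Lemma 1 (First round).** We have
$$\hat P^{(1)}-P=\frac1K\sum_kL_k+\beta+E .$$
Here the $L_k$ are i.i.d. and centered, $L_k$ is a function of $X_k$, and $\beta$ is deterministic. Moreover $\|L_k\|_F=O_*(\sqrt K\varepsilon)$, $\|\beta\|_F\lesssim1/n$ and $\|E\|_F=O_*(\varepsilon^2)$.

**Lemma 2 (Debiased inverse).** There is an overwhelming event $\mathcal E_k$, determined by $X_k$ in the same way for each $k$, on which $\|S_k\|\lesssim1$ and the following hold.

(a) Let $Q_{ki}=Q(\lambda_i,B_k)$ on $\mathcal E_k$ and $Q_{ki}=R_i$ otherwise. Then $\|Q_{ki}\|\lesssim1$, $\|\mathbb EQ_{ki}-R_i\|\lesssim1/n$ and $Q_{ki}-R_i=O_*(\sqrt K\varepsilon)$.

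(b) On $\mathcal E_k$, for $B'\succeq0$, we have $\|Q(\mu,B')-Q_{ki}\|\lesssim|\mu-\lambda_i|+\|B'-B_k\|$ whenever the right side is below a small constant.

We first deduce the theorem. Let $\omega=\|\bar S-\Sigma\|+\|\hat P^{(1)}-P\|_F$. Lemma 1, Proposition 1 and the Marcinkiewicz–Zygmund inequality give $\omega=O_*(\rho)$. Let $\mathcal E$ be the event that all $\mathcal E_k$ hold and $\omega$ is below a small constant. Since $K\le n^4$, we have $\mathbb P(\mathcal E^c)\lesssim\rho^4$.

On $\mathcal E$, Weyl's inequality and Proposition 2 give
$$|\mu_i-\lambda_i|+\|g_i\|+\|\hat B_k-B_k\|+\|\hat P^{\mathcal P}-P\|\lesssim\omega .$$
Let $\bar S_\perp=(I-\hat P^{\mathcal P})\bar S$. Since $(I-\hat P^{\mathcal P})g_i=(\bar S_\perp-\mu_i)(I-\hat P^{\mathcal P})w_i$, we have the exact identity
$$(I-\hat P^{\mathcal P})\big[w_i+(\mu_i-\bar S_\perp)^{-1}g_i\big]=0 .$$
The inverse here is $R_i+O(\omega)$. Also $g_i=Fw_i$, where $F=(I-\hat P^{(1)})\bar S\hat P^{(1)}$. With $\bar Q_i=K^{-1}\sum_kQ_{ki}$, Lemma 2(b) therefore yields, on $\mathcal E$,
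$$\|(I-\hat P^{\mathcal P})w_i^\star\|\lesssim\omega^2+\|(\bar Q_i-R_i)F\|_F. \tag{4}$$

Put $D=\hat P^{(1)}-P$. Up to $O(\omega^2)$ in Frobenius norm,
$$F=(I-P)(\bar S-\Sigma)P+(I-P)\Sigma D-D\Sigma P .$$
By Lemmas 1 and 2(a), we can thus write
$$F=\frac1K\sum_kF_k+F_0+F',\qquad\bar Q_i-R_i=\frac1K\sum_kH_k+H_0 .$$
The pairs $(F_k,H_k)$, $k\in[K]$, are i.i.d. and centered, with $\|F_k\|_F+\|H_k\|=O_*(\sqrt K\varepsilon)$. The matrices $F_0,H_0$ are deterministic, with $\|F_0\|_F+\|H_0\|\lesssim1/n$. Finally, $\|F'\|_F=O_*(\rho^2)$.

Consider $K^{-2}\sum_{k,k'}H_kF_{k'}$ in $L^2$ with the Frobenius inner product. Each product has norm $O(K\varepsilon^2)$, so the $K$ diagonal terms contribute $O(\varepsilon^2)$. Two off-diagonal terms are orthogonal unless they have the same unordered pair of indices. Hence these also contribute $O(\varepsilon^2)$ in total. The terms containing $F_0$, $H_0$ or $F'$ contribute $O(\varepsilon/n+n^{-2}+\rho^2)$. The right side of (4) is therefore $O(\rho^2)$ in $L^2$.

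Each $w_i^\star-w_i$ is orthogonal to the range of $\hat P^{(1)}$, because $\hat B_k$ commutes with $\hat P^{(1)}$. So the Gram matrix of the $w_i^\star$ dominates $I_r$, and
$$\|\hat P^\star-\hat P^{\mathcal P}\|_F^2\le2\sum_i\|(I-\hat P^{\mathcal P})w_i^\star\|^2 .$$
Together with the bound on $\mathbb P(\mathcal E^c)$, this proves (2).

Next we bound the pooled risk from below. The linear term of $\hat P^{\mathcal P}-P$ in Proposition 2 has mean squared Frobenius norm
$$\frac2N\sum_{i\le r<j}\frac{\lambda_i\lambda_j+(\mathbb E\xi_1^4-3)\sum_ma_{im}^2a_{jm}^2}{(\lambda_i-\lambda_j)^2},\qquad a_j=A^\top u_j .$$
The numerators are variances, hence nonnegative. Since $\sum_ja_{jm}^2\le\lambda_1$, their sum over $j>r$ is at least $\lambda_i(\operatorname{tr}\Sigma_\perp-2\lambda_1)$. The remainder in the expansion is $O_*(\varepsilon^2)$. Thus the pooled risk is $\gtrsim\varepsilon^2$ for large $K$ and $\operatorname{tr}\Sigma$, and (3) follows by the triangle inequality.

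For the last claim, all messages have bounded norm on $\mathcal E$. Rounding their entries to accuracy $n^{-3}$ perturbs each message by $O(n^{-2})$ in Frobenius norm. The center symmetrizes the $r\times r$ matrix in round two, and projects residuals and corrections by $I-\hat P^{(1)}$. This adds $O(n^{-2})$ to the remainder in Lemma 1 and to (4), so (2) is unchanged. ∎

#### A.1.1 Resolvent estimates

Write $S=S_1$ and $B=B_1$. For $t>\lambda_{r+1}$ define
$$\psi(t)=t+\frac tn\sum_{j>r}\frac{\lambda_j}{t-\lambda_j},\qquad\text{so that}\qquad\psi'(t)=1-\frac1n\sum_{j>r}\frac{\lambda_j^2}{(t-\lambda_j)^2}.$$
The function $\psi$ is convex. By (1), there is a constant $\tau\in(0,d/2)$ with $\kappa/2\le\psi'\le1$ on $[\lambda_r-\tau,\infty)$. Put $\eta=\kappa\tau/20$, $z_i=\psi(\lambda_i)$ for $1\le i\le r$, and $z_0=z_r-2\eta$.

**Lemma 3 (Separation).** For a constant $C_*$, the event
$$\lambda_{r+1}(S)\le\|B\|\le z_r-3\eta,\qquad z_r-\eta\le\lambda_r(S)\le\|S\|\le C_*$$
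is overwhelming. The same holds after one observation is deleted.

*Proof.* The first inequality is interlacing, and the last is the standard norm bound for sub-Gaussian matrices.

We claim that $\|B\|\le z_r-4\eta$ and $\lambda_r(S)\ge z_r-\eta/2$ with probability tending to one, uniformly under Assumption 1. It suffices to consider subsequences along which $p/n$, $\operatorname{tr}\Sigma/n$, $\lambda_r$ and the spectral distribution of $\Sigma$ converge. If $\operatorname{tr}\Sigma/n\to0$, then $z_r-\lambda_r\to0$ and Proposition 1 proves the claim. Otherwise, let $\lambda=\lim\lambda_r$ and apply Proposition 3 on $[\lambda-\tau/2,\lambda-\eta/4]$, with $T=A^\top A$ and with $T=A^\top(I-P)A$. The claim follows because $\psi(\lambda_r-\tau/2)\le z_r-5\eta$ and $\psi(\lambda_r-\eta/4)\ge z_r-\eta/4$.

To improve the probability, truncate the innovations at $\log n$. This changes nothing on an overwhelming event. Both $\|B\|^{1/2}$ and $\lambda_r(S)^{1/2}$ are Ky Fan norms, or differences of two such norms, of linear images of the innovation matrix. These norms are convex and $O(n^{-1/2})$-Lipschitz. By Proposition 4, both quantities lie within any fixed distance of a deterministic number on an overwhelming event. The claim locates those numbers. The argument is identical with $n-1$ observations. ∎

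Let $\mathcal C$ be the circle with diameter $[z_0,C_*+\eta]$. Let $(W,T)$ be $(S,\Sigma)$ or $(B,\Sigma_\perp)$, and take $z\in\mathcal C$. When $W=B$ we also allow $z\in\{z_1,\dots,z_r\}$. Define $G=G_W(z)$ to be $(z-W)^{-1}$ if $z$ is at distance at least $\eta$ from the spectrum of $W$, and zero otherwise. Put
$$\bar q=n^{-1}\mathbb E\operatorname{tr}TG,\qquad\gamma=\gamma_W(z)=(1-\bar q)^{-1}.$$

**Lemma 4 (Mean resolvent).** Uniformly in these $z$, we have $|\gamma|\lesssim1$ and
$$\|\mathbb EG-(z-\gamma T)^{-1}\|\lesssim\frac1n,\qquad1+\frac1n\operatorname{tr}WG=\gamma+O_*(1/n). \tag{5}$$

*Proof.* We use the classical leave-one-out method. Write $W=n^{-1}\sum_jx_jx_j^\top$, and define $G_j$ like $G$ with $x_j$ deleted. Put $q_j=x_j^\top G_jx_j/n$ and $\gamma_j=1+x_j^\top Gx_j/n=O_*(1)$. On an overwhelming event,
$$\gamma_j(1-q_j)=1,\qquad G-G_j=\frac{\gamma_j}nG_jx_jx_j^\top G_j,\qquad x_j^\top G=\gamma_jx_j^\top G_j. \tag{6}$$
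All variables below have polynomially bounded moments, so the exceptional event contributes negligibly.

Let $H$ be deterministic with $\|H\|\lesssim1$. By (6), $\operatorname{tr}H(G-G_j)=O_*(1)$. Burkholder's inequality, applied to the martingale that reveals the $x_j$ in turn, gives $\operatorname{tr}HG-\mathbb E\operatorname{tr}HG=O_*(\sqrt n)$. With Proposition 1 this yields $q_j-\bar q=O_*(n^{-1/2})$. Hence $(1-\bar q)\mathbb E\gamma_j=1+o(1)$, so $|\gamma|\lesssim1$. Moreover,
$$\gamma_j-\gamma=\gamma_j\gamma(q_j-\bar q)=\gamma^2(q_j-\bar q)+O_*(1/n).$$

It follows that $\operatorname{tr}H(G-G_j)=\gamma n^{-1}\operatorname{tr}(TG_jHG_j)+O_*(n^{-1/2})$. The first term does not involve $x_j$, so the martingale differences are in fact $O_*(n^{-1/2})$. Therefore
$$\operatorname{tr}HG-\mathbb E\operatorname{tr}HG=O_*(1),\qquad\gamma_j-\gamma=\frac{\gamma^2}n\big(x_j^\top G_jx_j-\operatorname{tr}TG_j\big)+O_*(1/n). \tag{7}$$
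The mean of $1+n^{-1}\operatorname{tr}WG$ is $\mathbb E\gamma_1=\gamma+O(1/n)$. Its fluctuation is controlled by (7), since $WG=zG-I$ on an overwhelming event. This proves the second part of (5).

For deterministic matrices $M,M'$,
$$\mathbb E\big[(\xi^\top M\xi-\operatorname{tr}M)\,\xi^\top M'\xi\big]=\operatorname{tr}MM'+\operatorname{tr}MM'^\top+(\mathbb E\xi_1^4-3)\sum_mM_{mm}M'_{mm}.$$
This is $O(\|M\|\|M'\|)$ when $M'$ has rank one. Conditioning on $G_1$ and using (7), we get $\mathbb E[(\gamma_1-\gamma)a^\top x_1x_1^\top G_1a']=O(1/n)$ for all unit vectors $a,a'$. By (6), also $\|\mathbb EG-\mathbb EG_1\|\lesssim1/n$. Thus, in operator norm,
$$z\,\mathbb EG-I=\mathbb E[\gamma_1x_1x_1^\top G_1]+O(1/n)=\gamma T\,\mathbb EG+O(1/n).$$
Since $\|\mathbb EG\|\le1/\eta$, the matrix $z-\gamma T$ has a bounded inverse, and the first part of (5) follows. ∎

#### A.1.2 Proof of Lemma 1

Let $M=\mathbb E\Pi(S)$. The matrices $S-B$ and $\Sigma-\Sigma_\perp$ have rank at most $2r$, so $\gamma_S-\gamma_B=O(1/n)$ on $\mathcal C$. By (5),
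$$(I-P)\mathbb EG_S=(I-P)\mathbb EG_B+O(1/n).$$
On the event of Lemma 3, $(2\pi\mathrm i)^{-1}\oint_{\mathcal C}G_S\,dz=\Pi(S)$ and $\oint_{\mathcal C}G_B\,dz=0$. Hence $\|(I-P)M\|\lesssim1/n$.

On the same event, every unit vector $w$ in the range of $\Pi(S)$ satisfies
$$z_r-\eta\le w^\top Sw\le\|B\|+2C_*\|Pw\|,$$
so $\|Pw\|\ge\eta/C_*$. The two ranges have the same dimension, so $P\Pi(S)P\succeq(\eta/C_*)^2P$.

Thus $M=PMP+O(1/n)$, and its $r$-th eigengap is bounded below. Proposition 2 shows that $\beta=\Pi(M)-P$ has $\|\beta\|_F\lesssim1/n$. Propositions 1 and 2 give $\|\Pi(S_k)-M\|_F=O_*(\sqrt K\varepsilon)$, so the average of these centered matrices has Frobenius norm $O_*(\varepsilon)$. Expanding $\Pi$ at $M$ proves the lemma, with $L_k=\mathcal L_M(\Pi(S_k)-M)$. ∎

#### A.1.3 Proof of Lemma 2

Take $W=B$. For $z\in\{z_0,\dots,z_r\}$ put
$$t(z)=z/\gamma(z)=z-n^{-1}\mathbb E\operatorname{tr}\big(\Sigma_\perp\,zG(z)\big).$$
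By (5), $\gamma\ge1-o(1)$. Also $\mathbb EG\succeq(2z)^{-1}I$, so $(z-\gamma\Sigma_\perp)^{-1}$ is positive definite and bounded. Hence $t(z)-\lambda_{r+1}\gtrsim1$. Substituting (5) in the definition of $t$ gives $\psi(t(z))=z+O(1/n)$.

The equation $\psi(t)=z$ can have two roots, so we must identify the right one. Since $z(z-B)^{-1}$ is nonincreasing in $z$, we have $0<t(z_i)-t(z_0)\lesssim1$ for $i\ge1$. By convexity,
$$\psi'(t(z_i))\ge\frac{z_i-z_0-O(1/n)}{t(z_i)-t(z_0)}\gtrsim1 .$$
Also $\psi'(\lambda_i)\ge\kappa$ and $\psi(\lambda_i)=z_i$. Therefore $t(z_i)=\lambda_i+O(1/n)$. Now (5) gives
$$\frac{z_i}{\lambda_i}\mathbb EG(z_i)=R_i+O(1/n),\qquad h_B(z_i)-\frac1{\lambda_i}=O_*(1/n), \tag{8}$$
where the second estimate is restricted to the event of Lemma 3.

Let $\mathcal E_1$ be that event intersected with $\{\max_i|h_B(z_i)-1/\lambda_i|\le n^{-1/2}\}$. It is overwhelming by Markov's inequality. Since $h_B'(z)\le-z^{-2}$, on $\mathcal E_1$ we have
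$$|z(\lambda_i,B)-z_i|\lesssim|h_B(z_i)-1/\lambda_i| .$$
So $Q_{1i}$ is bounded and equals $(z_i/\lambda_i)G(z_i)+O_*(1/n)$. The bias bound follows from (8).

On $\mathcal E_1$, write $Q_{1i}=(\lambda_i-aB)^{-1}$ with $a=\lambda_i/z(\lambda_i,B)$. The defining equation gives $0\le1-a\lesssim\operatorname{tr}B/n$. Hence
$$\|Q_{1i}-R_i\|\lesssim\|B-\Sigma_\perp\|+\operatorname{tr}B/n=O_*(\sqrt K\varepsilon),$$
which completes (a).

For (b), let $s=|\mu-\lambda_i|+\|B'-B\|$. At $z=z(\lambda_i,B)$, the resolvent identity and $p\lesssim n$ give $|h_{B'}(z)-1/\mu|\lesssim s$. The derivative bound gives $|z(\mu,B')-z(\lambda_i,B)|\lesssim s$. A second use of the resolvent identity proves (b). ∎

### A.2 Proof of Corollary 1

On $\mathcal E$ we have $|\hat\sigma^2-\sigma^2|\lesssim\omega$. Thus the smallest singular value of $(\bar S-\hat\sigma^2)\hat U^{(1)}$ is at least $d/2$. Also $\|(I-\hat P^{\mathcal P})(\bar S-\hat\sigma^2)\|\lesssim\delta+\omega$ and $\|(I-\hat P^{\mathcal P})\hat U^{(1)}\|_F\lesssim\omega$. Since $\hat P^{\mathcal P}$ commutes with $\bar S$, it follows that $\|\hat P^{(2)}-\hat P^{\mathcal P}\|_F\lesssim(\delta+\omega)\omega$ on $\mathcal E$.

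The $L^2$ distance is therefore $O((\delta+\rho)\rho)$. Here $\rho\le2\varepsilon$, and the pooled risk is $\gtrsim\varepsilon^2$. ∎

### A.3 Proof of Theorem 2

We put a prior on $\Sigma$ and construct a random vector that is correlated with the pooled estimator, but asymptotically uncorrelated with every two-round output. Under this prior the pooled estimator is nearly the posterior mean, so any distance from it becomes excess risk.

Throughout, $o(1)$ refers to $p\to\infty$ with $K$ fixed, and implied constants do not depend on $K$. Shrinking $\delta_0$ only shrinks $\mathcal S$, so we take it small in terms of $\ell$.

**The prior.** Let $\nu=\lceil Lp\rceil$ and $\alpha=(1+\ell)\nu$. Let $\Sigma^{-1}$ be Wishart with $\nu+p+1$ degrees of freedom and scale matrix $(\nu\Sigma_0)^{-1}$. For a large constant $L$, standard bounds on Gaussian singular values show that $\|\Sigma\|=O_*(1)$ and that $\mathcal A=\{\Sigma\in\mathcal S\}$ has probability $1-o(1)$. Conjugacy gives, with $X$ denoting all the data,
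$$\mathbb E[\Sigma\mid X]=\frac{\nu\Sigma_0+N\bar S}{\nu+N}. \tag{9}$$

Identify $\mathbb R^{p-1}$ with $e_1^\perp$ and write
$$\Sigma=\Sigma_{11}\binom1\theta\binom1\theta^{\!\top}+\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix}.$$
By the block decomposition of the Wishart law (Muirhead, 1982, Theorem 3.2.10), $\Sigma_{11}$ is independent of $(\theta,\Gamma)$. Moreover, $\Omega=\Gamma^{-1}$ is Wishart with $\nu+p+1$ degrees of freedom and scale $I/\nu$, and $\theta\mid\Gamma\sim N(0,\Gamma/\alpha)$.

**The data.** Let $y_k^\top$ be the first row of $X_k$, and let $X_k'$ consist of the other rows. Put $t_k=\|y_k\|^2$ and $\hat\theta_k=X_k'y_k/t_k$. Given $(\Sigma,y_k)$, we have $\hat\theta_k\sim N(\theta,\Gamma/t_k)$. Multiplying $X_k'$ by an orthonormal basis of $y_k^\perp$ gives $\Gamma^{1/2}Z_k$, where $Z_k$ is a standard Gaussian $(p-1)\times(n-1)$ matrix. The $Z_k$ are independent of each other and of $\mathcal F=\sigma(\Sigma,(y_k,\hat\theta_k)_{k\le K})$.

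Define
$$Y_k=\frac1n\Gamma^{1/2}\big(Z_kZ_k^\top-(n-1)I\big)\Gamma^{1/2},\qquad v_k=\theta-\frac{t_k}{t_k+\alpha}\hat\theta_k .$$
The vector $v_k$ is the part of $\theta$ that machine $k$ cannot predict. Precisely, given $\mathcal H_k=\sigma(\Sigma_{11},\Gamma,y_k,\hat\theta_k)$,
$$v_k\sim N\big(0,\Gamma/(t_k+\alpha)\big). \tag{10}$$
For $\mathcal F$-measurable $M$, Wick's formula gives
$$\mathbb E[Y_kMY_k\mid\mathcal F]=\frac{n-1}{n^2}\big(\operatorname{tr}(M\Gamma)\Gamma+\Gamma M^\top\Gamma\big). \tag{11}$$

**The test vectors.** Put
$$\zeta_k=\Big[\frac\nu n(I-\Gamma)Y_k+Y_k^2-\mathbb E(Y_k^2\mid\mathcal F)\Big]v_k,\qquad\zeta=1_{\mathcal A}\sum_k\zeta_k .$$
Then $\zeta_k=O_*(1)$ and $\mathbb E[\zeta_k\mid\mathcal F]=0$. Given $\Sigma$, the $\zeta_k$ are i.i.d., so $\mathbb E\|\zeta\|^2\lesssim K$.

**Lemma 5 (Two-round outputs).** For every sequence of protocols as in Theorem 2, $\mathbb E\langle\hat Pe_1,\zeta\rangle=o(1)$.

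**Lemma 6 (Pooled estimator).** For a constant $c_*>0$, we have $\mathbb E\langle\hat P^{\mathcal P}e_1,\zeta\rangle\le-c_*+O(K^{-1/2})+o(1)$.

Let $\Delta^2=\mathbb E\|\hat P-\hat P^{\mathcal P}\|_F^2$. The two lemmas and the Cauchy–Schwarz inequality give $\Delta^2\gtrsim1/K$, for large $K$ and then large $p$.

The top eigengap of $\bar S$ is at least $\ell/4$, except with probability $O(K^{-2})+o(1)$. When it is, Proposition 2 gives
$$P-\hat P^{\mathcal P}=\mathcal L_{\bar S}(\Sigma-\bar S)+O(\|\Sigma-\bar S\|^2)$$
in Frobenius norm. By (9), $\mathbb E[\Sigma-\bar S\mid X]=O_*(1/K)$. Hence $\|\mathbb E[P-\hat P^{\mathcal P}\mid X]\|_F$ is $O(1/K)$ in $L^2$ for large $p$. Expanding the square,
$$\mathbb E\|\hat P-P\|_F^2-\mathbb E\|\hat P^{\mathcal P}-P\|_F^2\ge\Delta^2-O(\Delta/K)\gtrsim1/K .$$

The pooled Bayes risk is $O(1/K)+o(1)$. If $\mathcal V(\hat P)\le1+\eta_0$ throughout $\mathcal S$, the left side is therefore at most $O(\eta_0/K)+o(1)$. This is impossible for a small enough constant $\eta_0$ and large $p$, which proves the theorem. ∎

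#### A.3.1 Proof of Lemma 5

Integration by parts will reduce the lemma to the products $Y_{k'}Y_kv_k$ with $k'\ne k$. Forming such a product requires information to pass to machine $k$, then to machine $k'$, and then to the center. This is the obstruction familiar from pointer chasing (Nisan and Wigderson, 1993). The next lemma quantifies it. Its part (a) is the usual maximal-inequality bound on selection bias; compare Russo and Zou (2016).

**Lemma 7 (Short messages).** Let $Y$ be a centered symmetric random matrix that is an $O(p^{-1/2})$-Lipschitz function, in Frobenius norm, of a standard Gaussian matrix. Let $J$ be any random index with at most $2^b$ values.

(a) $\mathbb E\|\mathbb E[Y\mid J]\|_F\lesssim\sqrt{b/p}$.

(b) Suppose that $(v,(D_j)_j)$ is independent of $(Y,J)$, that $\|D_j\|\lesssim1$, and that $\|\mathbb Evv^\top\|\lesssim1/p$. Then
$$\mathbb E\|D_JYv\|\lesssim p^{-1/2}\max_j\mathbb E\big[\|D_j\|_F\|v\|\big]+\sqrt b/p .$$

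*Proof.* For (a), let $H_j$ be $\mathbb E[Y\mid J=j]$ scaled to unit Frobenius norm, or zero if it vanishes. The left side equals $\mathbb E\langle H_J,Y\rangle\le\mathbb E\max_j\langle H_j,Y\rangle$. Now apply Proposition 4.

For (b), define the seminorm $\Phi_j(M)=\mathbb E\|D_jMv\|$ on deterministic matrices. We have $\Phi_j(M)\lesssim\|M\|_F/\sqrt p$, so $\Phi_j(Y)$ is an $O(1/p)$-Lipschitz function of the Gaussian matrix. By independence and Proposition 4,
$$\mathbb E\|D_JYv\|=\mathbb E\Phi_J(Y)\le\max_j\mathbb E\Phi_j(Y)+O(\sqrt b/p).$$
The Gaussian Poincaré inequality gives $\mathbb E(a^\top Ya')^2\lesssim\|a\|^2\|a'\|^2/p$ for fixed $a,a'$. Summing over the rows of $D_j$, conditionally on $(D_j,v)$, bounds $\mathbb E\Phi_j(Y)$ as required. ∎

Fix the seed, since all the estimates are uniform in it. Let $f$ be the last $p-1$ coordinates of $\hat Pe_1$, so that $\|f\|\le1$. Because $\mathbb P(\mathcal A^c)=o(1)$, it suffices to prove $\mathbb E\langle f,\zeta_k\rangle=o(1)$ for each $k$.

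*Step 1: integration by parts.* Given $(X,\Sigma_{11},\theta)$, the density of $\Omega$ is proportional to $(\det\Omega)^{(\nu+N+2)/2}e^{-\operatorname{tr}(\Psi\Omega)/2}$, where
$$\Psi=\nu I+\alpha\theta\theta^\top+\sum_{k'}(X_{k'}'-\theta y_{k'}^\top)(X_{k'}'-\theta y_{k'}^\top)^\top .$$
Put $\Lambda=n^{-1}(\Psi-(\nu+N+2)\Gamma)$. Then
$$\Lambda=\frac\nu n(I-\Gamma)+\sum_{k'}Y_{k'}+\Lambda_0,$$
$$n\Lambda_0=\alpha\theta\theta^\top+\sum_{k'}t_{k'}(\hat\theta_{k'}-\theta)(\hat\theta_{k'}-\theta)^\top-(K+2)\Gamma .$$

Integration by parts in a symmetric direction $H$ gives the conditional identity $\mathbb E[\operatorname{tr}(\Lambda H)\phi(\Omega)]=(2/n)\mathbb E[\partial_H\phi(\Omega)]$. This is the Stein–Haff identity (Haff, 1979). We use it only for $\phi$ affine in $\Gamma$, and then the high power of $\det\Omega$ removes the boundary terms.

Under this conditioning $f$ and $v_k$ are constant, and $\partial_HY_k=\frac{n-1}n\Gamma H\Gamma$. Take $H=(fe_j^\top+e_jf^\top)/2$ and $\phi=(Y_kv_k)_j$, and sum over the coordinates $j$ of $\mathbb R^{p-1}$. With (11), this gives
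$$\mathbb E\langle f,\Lambda Y_kv_k\rangle=\frac{n-1}{n^2}\mathbb E\big\langle f,(\Gamma^2+\operatorname{tr}(\Gamma)\Gamma)v_k\big\rangle=\mathbb E\big\langle f,\mathbb E(Y_k^2\mid\mathcal F)v_k\big\rangle .$$
The matrix $\Lambda_0$ is $\mathcal F$-measurable, and $\|\Lambda_0\|_F=O_*(K)$. By (11), $\mathbb E\|\Lambda_0Y_kv_k\|\lesssim K/\sqrt n$. Consequently
$$\mathbb E\langle f,\zeta_k\rangle=-\sum_{k'\ne k}\mathbb E\langle f,Y_{k'}Y_kv_k\rangle+o(1). \tag{12}$$

*Step 2: truncation.* Fix $k'\ne k$. At a cost of $o(1)$, restrict to $\|\Gamma\|\le2$. In the definitions of $Y_k$ and $Y_{k'}$, replace each Gaussian matrix by its Frobenius projection onto the convex set $\{\|Z\|\le2(\sqrt n+\sqrt p)\}$, and recenter. The protocol still runs on the original data.

The projection acts trivially except with exponentially small probability, so the corresponding term of (12) changes by $o(1)$. Given $\Gamma$, the new matrices are centered, bounded in operator norm and $O(p^{-1/2})$-Lipschitz. We keep their names.

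*Step 3: the two-round structure.* Let $J$ be the first message of machine $k$. For each possible value $j$, let $J_j'$ collect the messages that the other machines would send in both rounds if $J=j$. Then $J'_j$ is a function of the other machines' data alone, and it has at most $2^{2Kb}$ values. The output $f$ is a function of $(X_k,J_J')$.

Put $D_j=\mathbb E[Y_{k'}\mid\Sigma,J_j']$. The machines are independent given $\Sigma$, so $\mathbb E[Y_{k'}\mid\Sigma,X_k,J'_J]=D_J$. It follows that
$$|\mathbb E\langle f,Y_{k'}Y_kv_k\rangle|\le\mathbb E\|D_JY_kv_k\| .$$
Lemma 7(a) gives $\mathbb E[\|D_j\|_F\mid\Sigma,X_k]=\mathbb E[\|D_j\|_F\mid\Sigma]\lesssim\sqrt{Kb/p}$.

Now condition on $\mathcal H_k$. The pair $(Y_k,J)$ is then a function of $Z_k$. The family $(v_k,(D_j)_j)$ is a function of $\theta$ and the other machines' data, so it is independent of $Z_k$. By (10), $\|\mathbb E[v_kv_k^\top\mid\mathcal H_k]\|\le2/\alpha\lesssim1/p$. Lemma 7(b) applies and yields
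$$\mathbb E\|D_JY_kv_k\|\lesssim\sqrt{Kb}/p=o(1).$$
With (12), this proves the lemma. ∎

#### A.3.2 Proof of Lemma 6

We work on $\mathcal A$, where $\|\Gamma-I\|\le2\delta_0$. Write the leading eigenvector of $\Sigma$ as $u=(u_0,u')$, with $u_0\in\mathbb R$. Let $R=\sum_{j>1}u_ju_j^\top/(\lambda_1-\lambda_j)$, and let $R'$ be its lower right block. Then $\mathcal L_\Sigma(E)=REP+PER$. Proposition 2 and conditional independence give
$$\mathbb E\langle\hat P^{\mathcal P}e_1,\zeta\rangle=\mathbb E\big[1_{\mathcal A}\langle\mathcal L_\Sigma(S_1-\Sigma)e_1,\zeta_1\rangle\big]+O(K^{-1/2}).$$

The matrix $S_1-\Sigma-\operatorname{diag}(0,Y_1)$ is $\mathcal F$-measurable, so we may replace $S_1-\Sigma$ by $E=\operatorname{diag}(0,Y_1)$. By (11), $PERe_1$ is $O(n^{-1/2})$ in $L^2$. It remains to evaluate the expectation of $1_{\mathcal A}u_0\zeta_1^\top R'Y_1u'$.

Given $\mathcal F$, the matrix $nY_1$ is a sum of $n-1$ independent copies of $V=gg^\top-\Gamma$, where $g\sim N(0,\Gamma)$. Hence
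$$\mathbb E[Y_1^2R'Y_1\mid\mathcal F]=\frac{n-1}{n^3}\mathbb E_g[V^2R'V]=\frac{\operatorname{tr}\Gamma\,\operatorname{tr}(R'\Gamma)}{n^2}\Gamma+O(1/n).$$
Indeed, only one term in the Wick expansion contains two traces, and all the others have norm $O(p)$. Combining this with (11),
$$\mathbb E[u_0\zeta_1^\top R'Y_1u'\mid\mathcal F]=\chi\,u_0v_1^\top\Gamma u'+O(1/n), \tag{13}$$
where
$$\chi=n^{-2}\big[\nu\operatorname{tr}((I-\Gamma)R'\Gamma)+\operatorname{tr}\Gamma\,\operatorname{tr}(R'\Gamma)\big].$$
We determine the signs of the two factors in (13).

Since $R+P=(\lambda_1-\Sigma+P)^{-1}$, the difference $R'-(\lambda_1-\Gamma)^{-1}$ has bounded rank and bounded norm. At a cost of $O(1/n)$ in $\chi$, we may therefore replace $R'\Gamma$ by $\varphi(\Gamma)$, where $\varphi(x)=x/(\lambda_1-x)$.

The Marchenko–Pastur law with ratio $y<1$ has first two inverse moments $(1-y)^{-1}$ and $(1-y)^{-3}$. Here $y=1/(L+1)$. So the empirical spectral distribution of $\Gamma$ has mean tending to $1$ and variance tending to $1/L$, in probability. Under this distribution, $\operatorname{Cov}(x,\varphi(x))\ge\min\varphi'\cdot\operatorname{Var}(x)$. Thus
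$$\chi\le c^2\big(-\min\varphi'+\max\varphi\big)+o_p(1),$$
with the extrema taken over $[1-2\delta_0,1+2\delta_0]$. As $\delta_0\to0$, the bracket tends to $-(1+\ell)/\ell^2+1/\ell=-1/\ell^2$. For small $\delta_0$, therefore, $\chi\le-c^2/(2\ell^2)$ with probability tending to one.

For the other factor, the eigenvector equation gives $u'=u_0\lambda_1(\lambda_1-\Gamma)^{-1}\theta$. In particular $u_0^2\gtrsim1$ on $\mathcal A$. Moreover,
$$\mathbb E[u_0v_1^\top\Gamma u'\mid\Sigma]=\mathbb E\Big[\frac\alpha{t_1+\alpha}\Bigm|\Sigma\Big]\,u_0^2\lambda_1\,\theta^\top\varphi(\Gamma)\theta\gtrsim\|\theta\|^2,$$
by Jensen's inequality and $\mathbb E[t_1\mid\Sigma]=n\Sigma_{11}$. Finally, $\|\theta\|^2\to1/(L(1+\ell))$ in probability.

Both $\chi$ and this conditional expectation are bounded functions of $\Sigma$ on $\mathcal A$. Taking expectations in (13) proves the lemma. ∎

## Appendix B. Some Useful Results

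**Proposition 1 (Koltchinskii and Lounici, 2017; Hanson–Wright inequality, see Vershynin, 2018).** Let $x=A\xi$, with $\xi$ as in Assumption 1 and $\Sigma=AA^\top$. The sample covariance matrix $S$ of $m$ independent copies satisfies
$$S-\Sigma=O_*\Big(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/m}+\operatorname{tr}\Sigma/m\Big).$$
For deterministic $M$, we have $x^\top Mx-\operatorname{tr}\Sigma M=O_*(\|\Sigma\|\|M\|_F)$.

**Proposition 2 (Fan et al., 2019, Lemma 2).** Let $M$ be symmetric with ordered eigenpairs $(m_j,a_j)$, and suppose that $m_r-m_{r+1}\gtrsim1$. For symmetric $E$, put
$$\mathcal L_M(E)=\sum_{i\le r<j}\frac{a_i^\top Ea_j}{m_i-m_j}(a_ia_j^\top+a_ja_i^\top).$$
Then $\|\mathcal L_M(E)\|_F+\|\Pi(M+E)-\Pi(M)\|_F\lesssim\|E\|$, and
$$\|\Pi(M+E)-\Pi(M)-\mathcal L_M(E)\|_F\lesssim\|E\|^2 .$$
The cited lemma treats small $\|E\|$. The remaining case follows because the projectors are bounded.

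**Proposition 3 (Exact separation; Bai and Silverstein, 1998, 1999, as used by Bai and Yao, 2012).** Let $\Xi$ be $p\times n$, with i.i.d. standardized entries from a fixed law with finite fourth moment, and let $p/n\to c>0$. Let $T\succeq0$ be deterministic and bounded, with limiting spectral distribution $H$ not concentrated at zero. Put $\psi_\infty(t)=t+ct\int x(t-x)^{-1}dH(x)$.

Suppose that, for all large $n$, a fixed neighbourhood of $[t_0,t_1]\subset(0,\infty)$ contains no eigenvalue of $T$, and that exactly $s$ eigenvalues exceed $t_1$, with $s$ fixed. Suppose also that $\psi_\infty'(t_0)>0$. Then, with probability tending to one, the largest $s$ eigenvalues of $\Xi^\top T\Xi/n$ are at least $\psi_\infty(t_1)$, and all the others are at most $\psi_\infty(t_0)$.

**Proposition 4 (Gaussian and Talagrand concentration; see Ledoux, 2001).** If $f_1,\dots,f_m$ are $a$-Lipschitz functions of a standard Gaussian vector, then
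$$\mathbb E\max_j(f_j-\mathbb Ef_j)\le a\sqrt{2\log m}.$$
If $f$ is a convex $a$-Lipschitz function of independent variables in $[-M,M]$, then
$$\mathbb P(|f-\operatorname{med}f|>s)\le4\exp\big(-s^2/(16a^2M^2)\big).$$
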